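\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf R}
\newcommand{\Rh}{\hat{\mathbf R}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}

\title{A Short Proof of the Sensitivity Guarantee\\for Risk-Adjusted Estimates of Disparate Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Auditors who compare decisions across demographic groups often adjust for each
person's risk, which they can only estimate. \citet{jung} gave an algorithm that
bounds the resulting disparity when the estimates are wrong by at most
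\(\epsilon\) on average, together with guarantees on its running time and
accuracy. Their proof is long for two main reasons. First, it finds the solution
of a non-convex problem by repeatedly refining necessary conditions; second, it
must follow that solution as the problem is discretized. Here we give a short,
self-contained proof that needs neither step. On each stratum of the data, we
define the solution by a formula: its partial sums are the minimum of three
evident upper bounds. One summation by parts then proves optimality and also
bounds the cost of discretizing the error budget. We recover the same running
time, and the error bound improves from \(O(m(\eta+\gamma)/V^2)\) to
\((5\eta+m\gamma)/V^{3/2}\), where \(m\) is the number of groups, \(\eta\) and
\(\gamma\) are step sizes, and \(V\) is the least feasible within-group variance
of risk.
\end{abstract}

\section{Introduction}

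One way to test for disparate impact is to ask whether equally risky people
receive the same decisions. An auditor might check, for example, whether police
search Black pedestrians more often than white pedestrians who are just as
likely to be armed. The risk-adjusted regression of \citet{jung} does so by
regressing decisions on group membership and estimated risk. Since the estimates
may be wrong, the auditor also needs to know how far the answer could move.

\citet{jung} pose that question as an optimization over all risk vectors in an
\(L_1\) ball around the estimates. Their main result, Theorem~4.2, says that an
efficient algorithm solves it to a prescribed accuracy. The only proof we know
of is theirs, which is developed through fourteen lemmas and two corollaries.
Much of the effort goes into maximizing a sum of squares over a polytope. There
the Karush--Kuhn--Tucker (KKT) conditions leave many candidates, and several
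rounds of exchange arguments are used to eliminate them. The error analysis then
has to compare the solutions of neighboring problems.

Here we prove the theorem by exhibiting solutions and checking them, in three
steps. First, we certify the minimizer of the sum of squares by adding up
one-variable inequalities. Second, we give a formula for the maximizer on a
stratum and verify it by comparing partial sums. This is the main
simplification. Finally, we control the grid error by moving an arbitrary
feasible vector toward the estimates, which requires no knowledge of what
optimal vectors look like. No earlier result is assumed.

\section{Majorization and Extremal Vectors}

\subsection{Earlier constructions}

A vector \emph{majorizes} another with the same total if, for each \(k\), its
\(k\) largest entries have at least as large a sum. By a classical summation by
parts, it then has at least as large a sum of squares \citep[see][]{moa}.

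Two known constructions are close to ours. \citet{bct} find the greatest vector
in this order when the total is fixed and the coordinates lie between similarly
ordered bounds. \citet{hos} and, independently, \citet{hd} find the greatest and
least probability vectors in an \(L_1\) ball. In particular, \citet{hos} describe
the greatest one by shifting the partial sums of the center upward and
truncating them at one. Our Lemma~\ref{lem:one} combines the two constructions,
since we face coordinate bounds and an \(L_1\) constraint at once.

\subsection{A numerical illustration}
\label{sec:example}

Suppose five people have estimated risks \((0.7,0.5,0.4,0.3,0.2)\). Each risk may
change by at most \(0.2\), the total must stay fixed, and the increases may add
up to at most \(0.3\). The first \(k\) people can together gain no more than
\(0.2k\), no more than \(0.3\), and no more than the \(0.2(5-k)\) that the others
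can give up. For \(k=0,\dots,5\), the least of these bounds is
\[
  0,\quad 0.2,\quad 0.3,\quad 0.3,\quad 0.2,\quad 0.
\]
Adding the successive differences to the estimates gives
\((0.9,0.6,0.4,0.2,0)\). This vector is feasible and attains the bound for every
\(k\) simultaneously. As we will see, that forces it to maximize the sum of
squares.

\section{The Risk-Adjusted Regression}

There are \(n\) people. Person \(i\) has a group \(C_i\in\{1,\dots,m\}\), a
decision \(A_i\in\{0,1\}\), and a risk \(R_i\in[0,1]\). We assume \(m\ge2\). Group
\(\mathcal G_j=\{i:C_i=j\}\) has \(n_j>0\) members, and the decision splits it into
two \emph{strata} \(\mathcal S_{j,0}\) and \(\mathcal S_{j,1}\). Empty strata, and
the constraints and parameters attached to them, are ignored throughout.

Fit \(A_i\approx\beta_{C_i}+\beta_RR_i\) by least squares. For a fixed group
\(j^*\), the disparity of interest is \(\delta(\R)=\hat\beta_{j^*}-\hat\beta_1\).
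We write \(\sigma_j\) and \(\bar R_j\) for the averages of \(A_i\) and \(R_i\) over
\(\mathcal G_j\). The fit is unique exactly when the within-group variance
\[
  v(\R)=\frac1n\sum_{i=1}^n(R_i-\bar R_{C_i})^2
\]
is positive. Below, \(\|\cdot\|\) is the Euclidean norm, \(t^+=\max\{t,0\}\), and
running times count arithmetic operations and comparisons.

\section{Sensitivity analysis}

The analyst has estimates \(\hat R_i\), bounds \(0\le\ell_i\le\hat R_i\le
u_i\le1\), and a tolerance \(\epsilon\in[0,1]\).\footnote{%
  No generality is lost. A tolerance above one is equivalent to \(\epsilon=1\).
  Estimates outside their bounds can be moved to the nearer bound and the
  average distance moved deducted from \(\epsilon\), which preserves both the
  feasible set and sortability.
}
The \textbf{base problem} is to maximize and to minimize \(\delta(\R)\) subject to
\begin{equation}
\label{eq:base}
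  \|\R-\Rh\|_1\le n\epsilon,\qquad
  \frac1{|\mathcal S_{j,1}|}\sum_{i\in\mathcal S_{j,1}}R_i=\rho_j\quad(\forall j),\qquad
  \ell_i\le R_i\le u_i\quad(\forall i).
\end{equation}
By default \(\rho_j\) is the average estimate on \(\mathcal S_{j,1}\), but our
proof allows any values for which Eq.~\eqref{eq:base} is feasible. Let
\(V(\epsilon)\) be the minimum of \(v\) over the feasible set.

\begin{definition}[Sortability]
  The constraints are \emph{sortable} if the people can be ordered so that
  \((\ell_i)\), \((\hat R_i)\), and \((u_i)\) are all non-increasing.
\end{definition}

Following \citet{jung}, we also fix the average \(\tau_j\) of \(\R\) on each
\(\mathcal S_{j,0}\). Then \(\delta\) becomes a monotone function of \(\|\R\|^2\).
The \textbf{simplified problem} at \(\boldsymbol\tau=(\tau_1,\dots,\tau_m)\) is to
maximize and to minimize \(\|\R\|^2\) subject to Eq.~\eqref{eq:base} and these
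added constraints. Their procedure, restated as Algorithm~\ref{algo:main}, solves
it on a grid of values of \(\boldsymbol\tau\).

The original description leaves the position of the grid open, but the position
matters. Let \(\hat\tau_j\) be the average estimate on \(\mathcal S_{j,0}\). When
\(\epsilon=0\), a grid that misses \(\hat{\boldsymbol\tau}\) has no feasible point.
We therefore take, on axis \(j\), any \(\lfloor1/\eta\rfloor\) consecutive points
of \((\hat\tau_j+\eta\mathbb Z)\cap[0,1]\) that include \(\hat\tau_j\).\footnote{%
  This omits at most one point per axis. Keeping those points cannot increase
  the error, and multiplies the time bound by at most \((1+\eta)^m\).
}

\begin{algorithm}[ht]
  \begin{algorithmic}[1]
    \FOR{each grid point \(\boldsymbol\tau\) at which the simplified problem is feasible}
      \STATE Find a feasible \(\R_{\min}\) that minimizes \(\|\R\|^2\)
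      \STATE Find a feasible \(\R_{\max}\) that maximizes \(\|\R\|^2\) up to an additive error of \(2nm\gamma\)
      \STATE Record \(\delta(\R_{\min})\) and \(\delta(\R_{\max})\) for every \(j^*\)
    \ENDFOR
    \RETURN the greatest and least values recorded for each \(j^*\)
  \end{algorithmic}
  \caption{(The sensitivity analysis of Jung et al.)}
\label{algo:main}
\end{algorithm}

\begin{theorem}
\label{thm:main}
  Assume sortable constraints, and let \(0<\eta\le1\) and \(\gamma>0\). For an
  absolute constant \(c_0\), Algorithm~\ref{algo:main}, implemented as in
  Appendix~\ref{app:proof}, takes time at most
  \[
    c_0\left(n\log n+m/\gamma^2\right)\eta^{-m}.
  \]
  If \(V(\epsilon)>0\), then either optimum \(\delta^*\) of the base problem and
  the corresponding output \(\delta^\dagger\) satisfy
  \[
    |\delta^*-\delta^\dagger|\le\frac{5\eta+m\gamma}{V(\epsilon)^{3/2}}
    \le\frac{2m(\eta+\gamma)}{V(\epsilon)^2}.
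  \]
\end{theorem}

The last expression is the bound of \citet{jung}, with an explicit constant. Their
bound is void when \(V(\epsilon)=0\). They also bound \(V(\epsilon)\) below by
\(v(\Rh)-4\epsilon\); Eq.~\eqref{eq:lip} gives \(v(\Rh)-2\epsilon\).

The design of the algorithm is theirs: the reduction to a sum of squares, the
shapes of the two extremal vectors, the sweep over thresholds for the minimum,
and the discretized division of the budget for the maximum. What changes is the
verification. For the minimum, the elementary sufficiency of Lagrange
multipliers \citep{everett} replaces a KKT analysis with \(2^n\) multipliers. For
the maximum, Lemma~\ref{lem:one} replaces the weak normal form, the four-case
rearrangement inequality, the removal of ``trivial deviations'' with its
termination proof, the final exchange argument, and the comparison of maximizers
at nearby budgets. For the grid, Lemma~\ref{lem:round} replaces the perturbation
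analysis of both normal forms. It also supplies a nearby grid point that is
feasible, which the nearest one need not be.

\section{Discussion}

The proof shows why sortability helps. It makes the same \(k\) people the best
choice for all three bounds in Section~\ref{sec:example}, so that one vector can
attain their minimum for every \(k\). The hypothesis is used nowhere else, and is
needed only within each stratum.

The limitations of the original method remain. The grid grows exponentially with
the number of groups, and the guarantee weakens as the regression approaches
collinearity. The theorem also concerns optimization error only; sampling error
must be assessed separately.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We first reduce the objective to three statistics. We then solve the two halves
of the simplified problem, and finally bound the error.

\subsection{Reducing the objective}

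Put
\[
  g(\R)=\bar R_{j^*}-\bar R_1,\qquad
  \kappa(\R)=\frac1n\sum_i(A_i-\sigma_{C_i})R_i
            =\frac1n\sum_i(A_i-\sigma_{C_i})(R_i-\bar R_{C_i}).
\]
Primes denote the same quantities evaluated at \(\R'\).

\begin{lemma}
\label{lem:obj}
  For \(\R,\R'\in[0,1]^n\),
  \begin{equation}
  \label{eq:lip}
    |v-v'|\le\tfrac2n\|\R-\R'\|_1.
  \end{equation}
  If moreover \(v,v'\ge V>0\), then \(\delta=\sigma_{j^*}-\sigma_1-g\kappa/v\) and
  \begin{equation}
  \label{eq:stable}
    |\delta-\delta'|\le\frac{|g-g'|+|\kappa-\kappa'|+|v-v'|}{2V^{3/2}}.
  \end{equation}
\end{lemma}

\begin{proof}
  We have \(v=\min_{w\in[0,1]^m}\frac1n\sum_i(R_i-w_{C_i})^2\). Each function in
  this minimum satisfies Eq.~\eqref{eq:lip}, so \(v\) does too.

  For a given slope \(\beta_R\), the best intercepts are
  \(\sigma_j-\beta_R\bar R_j\). The mean squared residual is then a constant plus
  \(v\beta_R^2-2\kappa\beta_R\). Hence \(\hat\beta_R=\kappa/v\), which gives the
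  formula for \(\delta\). Numbers in \([0,1]\) have variance at most \(1/4\), so
  \(V\le1/4\) and, by Cauchy--Schwarz, \(|\kappa|\le\sqrt v/2\). Also \(|g'|\le1\).
  In the identity
  \[
    \frac{g\kappa}{v}-\frac{g'\kappa'}{v'}
    =\frac\kappa v(g-g')+\frac{g'}{v'}(\kappa-\kappa')+\frac{g'\kappa}{vv'}(v'-v),
  \]
  the three coefficients are thus at most \(1/(2V^{1/2})\), \(1/V\), and
  \(1/(2V^{3/2})\) in absolute value. The last is the largest, because
  \(V\le1/4\).
\end{proof}

Now fix \(\boldsymbol\tau\). The simplified problem prescribes the \emph{shift}
\(d_S=\sum_{i\in S}(R_i-\hat R_i)\) on every stratum \(S\). Feasibility clearly
requires
\begin{equation}
\label{eq:feas}
  \sum_{i\in S}(\ell_i-\hat R_i)\le d_S\le\sum_{i\in S}(u_i-\hat R_i)\quad(\forall S),
  \qquad \sum_S|d_S|\le n\epsilon.
\end{equation}
We assume Eq.~\eqref{eq:feas} in the next two subsections. Both construct
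feasible vectors, so it is an exact test for feasibility.

\subsection{Minimization}

\begin{lemma}
\label{lem:min}
  An exact minimizer of the simplified problem can be found in time
  \(O(n\log n)\).
\end{lemma}

\begin{proof}
  For real thresholds \(a\le b\), put
  \[
    p_i(a)=(\min\{a,u_i\}-\hat R_i)^+,\quad
    q_i(b)=(\hat R_i-\max\{b,\ell_i\})^+,\quad
    x_i=\hat R_i+p_i(a)-q_i(b).
  \]
  Thus \(x_i\) is \(\hat R_i\) clipped first to \([a,b]\) and then to
  \([\ell_i,u_i]\). The convex function
  \[
    \phi_i(z)=z^2-(a+b)z+(b-a)|z-\hat R_i|
  \]
  has derivative \(2(z-b)\) to the left of \(\hat R_i\) and \(2(z-a)\) to the
  right. Therefore \(x_i\) minimizes \(\phi_i\) on \([\ell_i,u_i]\).

  On a stratum \(S\), let \(p=\sum_{i\in S}p_i\) and \(q=\sum_{i\in S}q_i\). These
  are continuous and piecewise linear, with at most \(2|S|\) knots each. On \(S\),
  the vector \(\x\) has shift \(p(a)-q(b)\) and \(L_1\) distance \(p(a)+q(b)\) from
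  the estimates. We choose thresholds with shift \(d_S\) for every gap
  \(\Delta=b-a\in[0,1]\). For \(\Delta=0\), a suitable \(a=b\in[0,1]\) exists by
  Eq.~\eqref{eq:feas} and the intermediate value theorem. To widen the gap, let
  \(\alpha\ge0\) be the slope of \(p\) just left of \(a\), and \(-\alpha'\le0\) the
  slope of \(q\) just right of \(b\). Pick \(\theta\in[0,1]\) with
  \(\theta\alpha=(1-\theta)\alpha'\). Lowering \(a\) at rate \(\theta\) and raising
  \(b\) at rate \(1-\theta\) preserves the shift. We update \(\theta\) whenever a
  threshold reaches a new knot, which happens at most \(4|S|\) times.

  Use the same \(\Delta\) on all strata. Then \(D(\Delta)=\|\x-\Rh\|_1\) is
  continuous and piecewise linear, with \(O(n)\) knots. At \(\Delta=1\), each
  stratum has \(a\le0\) or \(b\ge1\), and hence \(p(a)=0\) or \(q(b)=0\). So
  \(D(1)=\sum_S|d_S|\le n\epsilon\). Take the least \(\Delta\in[0,1]\) with
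  \(D(\Delta)\le n\epsilon\). The resulting \(\x\) is feasible, and either
  \(\Delta=0\) or \(D(\Delta)=n\epsilon\). For any feasible \(\R\), sum the
  inequalities \(\phi_i(x_i)\le\phi_i(R_i)\). The linear terms cancel on each
  stratum, leaving
  \[
    \|\x\|^2-\|\R\|^2\le\Delta\bigl(\|\R-\Rh\|_1-D(\Delta)\bigr)\le0.
  \]
  The functions \(p\), \(q\), and \(D\) are tabulated by sorting their knots and
  accumulating the changes in slope. Everything else is a linear scan, so the
  time is \(O(n\log n)\).
\end{proof}

\subsection{Maximization}

\subsubsection{One stratum}

Number the members of a stratum \(1,\dots,s\) so that \(\ell_i\), \(\hat R_i\), and
\(u_i\) are non-increasing, and let \(d\) be its prescribed shift. Call
\(\x\in\mathbb R^s\) \emph{admissible} if it has shift \(d\) and \(\ell_i\le x_i\le
u_i\) for all \(i\). Its \emph{rise} is \(r(\x)=\sum_i(x_i-\hat R_i)^+\), which is
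at least \(d^+\). For \(P\ge d^+\), define \(T_0,\dots,T_s\) and the vector
\(\y(P)\) by
\begin{equation}
\label{eq:T}
  T_k=\min\Bigl\{\sum_{i\le k}(u_i-\hat R_i),\;\;P,\;\;d+\sum_{i>k}(\hat R_i-\ell_i)\Bigr\},
  \qquad y_k=\hat R_k+T_k-T_{k-1}.
\end{equation}

\begin{lemma}
\label{lem:one}
  The vector \(\y=\y(P)\) is admissible and \(r(\y)\le P\). If \(h\ge0\), every
  admissible \(\x\) with \(r(\x)\le P+h\) satisfies \(\|\x\|^2\le\|\y\|^2+2h\).
\end{lemma}

\begin{proof}
  By Eq.~\eqref{eq:feas}, \(T_0=0\) and \(T_s=d\), so \(\y\) has shift \(d\). From
  \(k-1\) to \(k\), the three terms in Eq.~\eqref{eq:T} change by \(u_k-\hat R_k\),
  \(0\), and \(\ell_k-\hat R_k\). Their minimum therefore changes by an amount in
  \([\ell_k-\hat R_k,\,u_k-\hat R_k]\), so \(\ell_k\le y_k\le u_k\). The first term
  is non-decreasing and the others are non-increasing, so \(T\) weakly rises and
  then weakly falls. Hence \(r(\y)=\max_kT_k\le P\).

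  Let \(z_1\ge\dots\ge z_s\) be the entries of \(\x\) in sorted order. Among all
  sets of \(k\) indices, \(\{1,\dots,k\}\) has the largest sums of \(u_i\) and of
  \(\hat R_i\), and its complement has the smallest sum of \(\ell_i\). Thus
  \[
    \sum_{i\le k}z_i
    \le\min\Bigl\{\sum_{i\le k}u_i,\;\;P+h+\sum_{i\le k}\hat R_i,\;\;
      d+\sum_{i\le s}\hat R_i-\sum_{i>k}\ell_i\Bigr\}
    \le h+T_k+\sum_{i\le k}\hat R_i
    =h+\sum_{i\le k}y_i.
  \]
  So \(E_k=\sum_{i\le k}(z_i-y_i)\) is at most \(h\), and \(E_0=E_s=0\). Using
  \(z^2-y^2\le2z(z-y)\) and summing by parts,
  \[
    \|\x\|^2-\|\y\|^2\le2\sum_{k=1}^sz_k(E_k-E_{k-1})
    =2\sum_{k=1}^{s-1}(z_k-z_{k+1})E_k\le2h(z_1-z_s)\le2h.\qedhere
  \]
\end{proof}

\subsubsection{All strata}

\begin{lemma}
\label{lem:max}
  A feasible vector whose sum of squares is within \(2nm\gamma\) of the maximum of
  the simplified problem can be found in time \(O(n\log n+m\epsilon^2/\gamma^2)\).
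\end{lemma}

\begin{proof}
  An admissible vector on \(S\) with rise \(r_S\) lies at \(L_1\) distance
  \(2r_S-d_S=|d_S|+2(r_S-d_S^+)\) from the estimates. The \(L_1\) constraint
  therefore reads
  \[
    \sum_S(r_S-d_S^+)\le B,\qquad\text{where }
    B=\tfrac12\Bigl(n\epsilon-\sum_S|d_S|\Bigr)\ge0.
  \]
  Let \(h=n\gamma/2\), \(N=\lfloor B/h\rfloor\le\epsilon/\gamma\), and
  \(f_S(t)=\|\y_S(d_S^++th)\|^2\), where \(\y_S\) is given by Eq.~\eqref{eq:T} on
  \(S\). Choose integers \(t_S\ge0\) with \(\sum_St_S\le N\) to maximize
  \(\sum_Sf_S(t_S)\), and output \(\y_S(d_S^++t_Sh)\) on each \(S\). By
  Lemma~\ref{lem:one}, the output is feasible. If \(\R\) is any feasible vector,
  with rises \(r_S\), then the integers \(\lfloor(r_S-d_S^+)/h\rfloor\) are among the
  choices considered. By the same lemma, that choice falls short of \(\R\) by at
  most \(2h\) on each of at most \(2m\) strata, or \(2nm\gamma\) in all.

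  It remains to bound the time. The three terms in Eq.~\eqref{eq:T} attain the
  minimum on three consecutive, possibly empty, ranges of \(k\), which binary
  search locates. On these ranges \(y_k\) equals \(u_k\), \(\hat R_k\), and
  \(\ell_k\), respectively, except for at most two boundary entries. After sorting,
  store the prefix sums of these three sequences and of their squares. Each value
  \(f_S(t)\) then costs \(O(\log2|S|)\), and all \(N+1\) values cost
  \(O((N+1)^2+\log^22|S|)=O(N^2+|S|)\). Finally, start from \(F\equiv0\) and, for
  each stratum in turn, replace \(F\) by
  \[
    t\mapsto\max_{0\le t'\le t}\{F(t-t')+f_S(t')\},\qquad t=0,\dots,N.
  \]
  Backtracking from \(F(N)\) gives the best integers \(t_S\). This takes time
  \(O(m(N+1)^2)\), and \(m\le n\).
\end{proof}

\subsection{Bounding the approximation error}

\begin{lemma}
\label{lem:round}
  If \(\R\) satisfies Eq.~\eqref{eq:base}, then some \(\R'\) is feasible for the
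  simplified problem at a grid point and has
  \(\sum_{i\in\mathcal G_j}|R_i-R_i'|\le2\eta n_j\) for all \(j\).
\end{lemma}

\begin{proof}
  Let \(\tau_j\) be the average of \(\R\) on \(S=\mathcal S_{j,0}\), and suppose
  \(\tau_j\ge\hat\tau_j\); the other case is symmetric. The grid on axis \(j\)
  contains \(\hat\tau_j\), has spacing \(\eta\), and spans a subinterval of \([0,1]\)
  of length greater than \(1-2\eta\). So it has a point
  \(\tau_j'\in[\hat\tau_j,\tau_j]\) with \(\tau_j-\tau_j'\le2\eta\). The entries in
  \(S\) that exceed their estimates do so by at least \(|S|(\tau_j-\hat\tau_j)\) in
  total. Lower them by \(|S|(\tau_j-\tau_j')\) in total, without passing the
  estimates. Do this for each \(j\). Entries move only toward their estimates and
  the strata \(\mathcal S_{j,1}\) are untouched, so Eq.~\eqref{eq:base} still holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
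  There are at most \(\eta^{-m}\) grid points. At each, it takes time \(O(n)\) to
  test Eq.~\eqref{eq:feas} and to evaluate the formula for \(\delta\) for all
  \(j^*\). Lemmas~\ref{lem:min} and~\ref{lem:max} now give the running time.

  Write \(V=V(\epsilon)>0\), and let \(\delta^*\) be the maximum; the minimum is
  symmetric. Every recorded vector is feasible, so \(\delta^\dagger\le\delta^*\).
  By compactness, some \(\R\) attains \(\delta^*\). Take \(\R'\) from
  Lemma~\ref{lem:round}. Then \(|g-g'|\le4\eta\) and \(|\kappa-\kappa'|\le2\eta\)
  by definition, and \(|v-v'|\le4\eta\) by Eq.~\eqref{eq:lip}. Hence
  Eq.~\eqref{eq:stable} gives
  \[
    \delta^*\le\delta(\R')+5\eta/V^{3/2}.
  \]

  Consider the simplified problem at the grid point of \(\R'\). The quantities
  \(g\), \(\kappa\), and \(v-\frac1n\|\R\|^2=-\frac1n\sum_jn_j\bar R_j^2\) depend only
  on the stratum averages, so they are constant on its feasible set. By
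  Lemma~\ref{lem:obj}, \(\delta\) is a monotone function of the sum of squares
  there. Thus \(\delta(\R')\le\max\{\delta(\R_{\min}),\delta(\R^\circ)\}\), where
  \(\R^\circ\) is an exact maximizer of the sum of squares. The vectors \(\R^\circ\)
  and \(\R_{\max}\) share \(g\) and \(\kappa\), and their values of \(v\) differ by at
  most \(2m\gamma\). A second use of Eq.~\eqref{eq:stable} gives
  \[
    \delta(\R')\le\delta^\dagger+m\gamma/V^{3/2}.
  \]
  The two displays prove the first error bound. The second follows from
  \(V\le1/4\) and \(m\ge2\).
\end{proof}

\end{document}
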